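# A Short Proof of the Global Convergence of Risk-Sensitive Relative Value Iteration under a Structural Condition on the Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [10], Hmedi, Arapostathis and Pang show that multiplicative value iteration (VI) and relative value iteration (RVI) for a nondegenerate controlled diffusion in $\mathbb{R}^d$ converge to a multiple of the ground state $\Psi_*$. They assume a bounded diffusion matrix, growth bounds on the drift and the cost, a cost tending to infinity, and a structural inequality linking the cost to $\Psi_*$. The initial condition lies between a positive constant and a multiple of $\Psi_*$. Their proof uses the ergodic theory of the ground state diffusion, $\omega$-limit sets, and an earlier local convergence theorem.

We give a direct proof that needs none of these. We identify the limit as the best constant in a family of lower bounds preserved by the equation, and conclude with one application of the linear Harnack inequality. Given a ground state bounded away from zero, the proof allows a drift of linear growth and a cost of quadratic growth. This extension matters: we show that the strictly slower growth required in [10] is incompatible with the structural inequality.

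## 1. Introduction

In infinite-horizon risk-sensitive control, one minimizes the growth rate of the expected exponential of an accumulated cost; see the survey [7]. The Hamilton–Jacobi–Bellman (HJB) equation of this problem is a nonlinear eigenvalue problem. The VI and RVI algorithms are parabolic equations designed to produce its positive eigenfunction, the ground state, as a large-time limit.

For diffusions, these algorithms were introduced by Arapostathis and Borkar [3]. When the ground state diffusion is positive recurrent, they proved convergence for initial conditions lying between two positive multiples of the ground state. They also obtained a global result under a stability condition that is uniform in the control. Hmedi, Arapostathis and Pang [10] replaced uniform stability by a structural condition on the cost, modeled on one used for ergodic control in [4].

The proof in [10], which is the only one we know, has three stages. A Foster–Lyapunov inequality shows that the ground state diffusion is ergodic. A barrier then places the $\omega$-limit set of the orbit between two multiples of the ground state. Finally, [3, Theorem 3.2] identifies this set. That theorem in turn uses Itô's formula, the invariant measure, convergence of the transition probabilities, and local precompactness of orbits in $C^2$.

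Our observation is that the barrier can do almost all of the work, provided it is restarted at later times with a small amplitude. This leads to the following.

- We prove the main theorem of [10] in three short steps, under Assumptions 2.1, 3.1 and 4.1 below, which are implied by the hypotheses of [10]. The only results quoted in the proof are the weak maximum principle and the Harnack inequality, both for linear equations on bounded domains. No stochastic process, compactness of orbits, or local convergence theorem is involved.
- We allow a drift of order $|x|^\theta$ and a cost of order $|x|^{2\theta}$ with $\theta\le 1$. The hypotheses stated in [10] require $\theta<1$, and we show that the structural condition then cannot hold. The case $\theta=1$ contains the example given in [10], up to a constant added to the cost.

Several ingredients come from earlier work. The barrier, started at time zero with amplitude one, is that of [10, Lemma 4.2]. Defining an extremal constant and then improving it is a familiar device. The closest instance we know is in Armstrong and Trokhimtchouk [5], where it is applied to the set of limits of rescaled solutions. Trading a gain on a ball against a multiple of a Lyapunov function is the idea behind the proof of Harris' theorem by Hairer and Mattingly [9]. Anugu and Pang [1] use [9] to obtain rates for a modified RVI under uniform stability. Zhao and Zhao [14] combine the same idea with Harnack inequalities for sublinear Markov semigroups, under a drift condition that is uniform over scenarios. For related results on viscous Hamilton–Jacobi equations, see [6, 11].

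**1.1. Organization of the paper.** Section 2 sets up the model, and Section 3 records what we need about the ground state. The convergence proof for the VI algorithm is in Section 4. Section 5 deduces the result for the RVI algorithm, and Section 6 concludes.

**1.2. Notation.** We write $\mathcal B_r(y)$ for the open ball with center $y$ and radius $r$, and $\mathcal B_r:=\mathcal B_r(0)$. For $f>0$, we set $\|g\|_f:=\sup_{\mathbb R^d}|g|/f$. Gradients and Hessians are taken in the space variable.

## 2. Model and Assumptions

The state evolves according to
$$\mathrm dX_t=b(X_t,U_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dW_t,$$
where $W$ is a Wiener process in $\mathbb R^d$ and the control takes values in a compact metrizable space $\mathbb U$. For a running cost $c\colon\mathbb R^d\times\mathbb U\to[1,\infty)$, the quantity to be minimized is
$$\limsup_{T\to\infty}\frac1T\log\mathbb E^x_U\Bigl[\mathrm e^{\int_0^Tc(X_t,U_t)\,\mathrm dt}\Bigr].$$

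**Assumption 2.1.** The functions $b$, $\sigma$ and $c$ are continuous, and:

(i) $a:=\sigma\sigma^{\mathsf T}$ is bounded, and positive definite at every point;

(ii) $|b(x,u)|\le\kappa(1+|x|)$ and $c(x,u)\le\kappa(1+|x|^2)$ for some constant $\kappa$;

(iii) $\min_{u\in\mathbb U}c(x,u)\to\infty$ as $|x|\to\infty$.

These conditions follow from Assumptions 2.1–2.3 of [10]. We define
$$\mathcal L^uf:=\tfrac12\operatorname{Tr}(a\nabla^2f)+\langle b(\cdot,u),\nabla f\rangle,\qquad \mathcal Gf:=\min_{u\in\mathbb U}\bigl[\mathcal L^uf+c(\cdot,u)f\bigr].$$
When $u$ is replaced by a $\mathbb U$-valued function $v$ of $x$ or of $(t,x)$, we write $\mathcal L_v$ and $c_v$.

## 3. The risk-sensitive HJB equation

**Assumption 3.1.** We are given $\lambda_*\in\mathbb R$ and $\Psi_*\in C^2(\mathbb R^d)$ such that
$$\mathcal G\Psi_*=\lambda_*\Psi_*,\qquad \inf_{\mathbb R^d}\Psi_*>0,\qquad\Psi_*(0)=1.\tag{3.1}$$

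This adds nothing to the setting of [10], whose structural condition and main theorem are stated in terms of such a pair. There the pair is supplied by [2] and [3, Theorem 3.1], and $\lambda_*$ is the optimal value. We use only (3.1), and we put $\psi:=\log\Psi_*$.

We apply the weak maximum principle in two standard forms. Let $L$ be a linear, uniformly elliptic operator with bounded coefficients and no zeroth-order term, and let $z$ be continuous up to the boundary.

- If $Lz\le0$ in a ball and $z\ge0$ on its boundary, then $z\ge0$.
- If $\partial_tz\le Lz+kz$ in a bounded cylinder, with $k$ bounded, and $z\le0$ on the parabolic boundary, then $z\le0$.

The next fact is known (see [2, Lemma 2.1]). We include a proof that covers our assumptions.

**Lemma 3.1.** *Under Assumptions 2.1 and 3.1, $\Psi_*(x)\to\infty$ as $|x|\to\infty$, and $\lambda_*\ge1$.*

*Proof.* Let $|y|=2r$ with $r\ge1$, and set
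$$\zeta(x):=1-r^{-2}|x-y|^2.\tag{3.2}$$
On $\mathcal B_r(y)$ we have $r\le|x|\le3r$, so $|\mathcal L^u\zeta|\le C$ there, with $C$ independent of $y$ and $u$. By Assumption 2.1(iii),
$$A_r:=C^{-1}\,\inf_{\mathbb R^d}\Psi_*\cdot\inf_{|x|\ge r,\,u\in\mathbb U}\bigl(c(x,u)-\lambda_*\bigr)\xrightarrow[r\to\infty]{}\infty .$$
Let $v$ attain the minimum in $\mathcal G\Psi_*$. If $A_r>0$, then
$$\mathcal L_v\Psi_*=-(c_v-\lambda_*)\Psi_*\le-CA_r\le\mathcal L_v(A_r\zeta)\quad\text{in }\mathcal B_r(y).$$
Since $\zeta$ vanishes on the boundary, the maximum principle gives $\Psi_*(y)\ge A_r$. This proves the first claim.

In particular, $\Psi_*$ attains its minimum. At a minimum point, $\lambda_*\Psi_*=\mathcal G\Psi_*\ge\Psi_*$, because $c\ge1$. □

## 4. Global convergence of the multiplicative VI algorithm

The VI algorithm is the Cauchy problem
$$\partial_t\overline\Phi=\mathcal G\overline\Phi-\lambda_*\overline\Phi\quad\text{in }(0,\infty)\times\mathbb R^d,\qquad\overline\Phi(0,\cdot)=\Phi_0.\tag{4.1}$$

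**Definition 4.1.** Let $\mathcal C$ be the class of nonnegative continuous functions $f$ on $[0,\infty)\times\mathbb R^d$ that are $C^{1,2}$ for $t>0$ and satisfy $\sup_{t\le T}\|f(t,\cdot)\|_{\Psi_*}<\infty$ for every $T$.

As in [10], we take the solvability of (4.1) as given. The solution denoted by $\mathcal S_t[\Phi_0]$ in [3, 10] is the finite-horizon value function
$$\inf_U\,\mathbb E^x_U\Bigl[\mathrm e^{\int_0^t(c(X_s,U_s)-\lambda_*)\,\mathrm ds}\,\Phi_0(X_t)\Bigr].$$
It lies between $0$ and $\|\Phi_0\|_{\Psi_*}\Psi_*$, by Itô's formula and Fatou's lemma under a minimizing selector of (3.1). Thus it belongs to $\mathcal C$, and we make no further use of this representation.

The structural condition of [10] is the following.

**Assumption 4.1.** For some constants $\theta_1,\theta_2>0$,
$$\min_{u\in\mathbb U}c(\cdot,u)-\tfrac12|\sigma^{\mathsf T}\nabla\psi|^2\ge\theta_1\psi-\theta_2\quad\text{on }\mathbb R^d.$$

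For instance, take $d=1$, $\sigma=1$, $\mathbb U=[-1,3]$, $b(x,u)=-ux$ and $c(x,u)=1+4x^2$. All three assumptions hold with $\Psi_*=\mathrm e^{x^2}$, $\lambda_*=2$, $\theta_1=2$ and $\theta_2=1$. This is a controlled variant of the example in [10], and the control $u\equiv-1$ makes it transient.

Assumptions 2.1, 3.1 and 4.1 are in force from now on. Set
$$K:=\frac{\lambda_*+\theta_2}{\theta_1},\qquad V:=\psi-K.$$
By Lemma 3.1, $V$ is bounded below and tends to infinity. Assumption 4.1 becomes
$$c(\cdot,u)-\lambda_*-\tfrac12|\sigma^{\mathsf T}\nabla\psi|^2\ge\theta_1V\qquad\forall\,u\in\mathbb U.\tag{4.2}$$

We first record a comparison principle. The argument is the classical one for linear equations [8, Chapter 2].

**Lemma 4.1.** *Let $f$ and $g$ be continuous on $[s,\infty)\times\mathbb R^d$ and $C^{1,2}$ for $t>s$, with*
$$\partial_tf\le\mathcal Gf-\lambda_*f,\qquad\partial_tg\ge\mathcal Gg-\lambda_*g.$$
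*Suppose that $(f-g)/\Psi_*$ is bounded above on $[s,T]\times\mathbb R^d$ for every $T$. If $f\le g$ at time $s$, then $f\le g$ at all later times.*

*Proof.* Let $\rho:=1+|x|^2$. By (4.2) and the growth of $c$, we have $\psi\le N\rho$ for some $N>0$. By Assumption 2.1, there is $M>0$ such that, for all $u\in\mathbb U$ and $\gamma\in[N+1,N+2]$,
$$\mathrm e^{-\gamma\rho}(\mathcal L^u+c-\lambda_*)\mathrm e^{\gamma\rho}=\gamma\operatorname{Tr}a+2\gamma^2\langle x,ax\rangle+2\gamma\langle b,x\rangle+c-\lambda_*\le M\rho .$$
Let $v(t,x)$ attain the minimum in $\mathcal Gg$. For $\delta>0$, the function
$$z:=f-g-\delta\,\mathrm e^{(N+1+M(t-s))\rho}$$
then satisfies $\partial_tz\le(\mathcal L_v+c_v-\lambda_*)z$ for $s<t\le s+1/M$. It is negative at time $s$. It is also negative for large $|x|$, uniformly on this time interval. The maximum principle on large cylinders gives $z\le0$. Let $\delta\downarrow0$, and repeat on consecutive intervals of length $1/M$. □

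Let $\overline\Phi\in\mathcal C$ solve (4.1), and put $h:=\overline\Phi/\Psi_*$. Comparison with the stationary solution $\|\Phi_0\|_{\Psi_*}\Psi_*$ gives
$$0\le h\le\|\Phi_0\|_{\Psi_*}.\tag{4.3}$$
The next lemma provides the barrier, with arbitrary starting time $s$ and amplitude $\varepsilon$.

**Lemma 4.2.** *Suppose that, for some $m>0$, $s\ge0$ and $\varepsilon\in[0,1]$,*
$$h(s,\cdot)\ge m\,\mathrm e^{-\varepsilon V}\quad\text{on }\mathbb R^d.\tag{4.4}$$
*Then, with $\varepsilon_t:=\varepsilon\,\mathrm e^{-\theta_1(t-s)}$,*
$$h(t,\cdot)\ge m\,\mathrm e^{-\varepsilon_tV}\quad\text{on }\mathbb R^d,\qquad\forall\,t\ge s.\tag{4.5}$$

*Proof.* Let $f:=m\,\mathrm e^{-\varepsilon_tV}\Psi_*=m\,\mathrm e^{\varepsilon_tK}\Psi_*^{1-\varepsilon_t}$. For every $u\in\mathbb U$, the chain rule and (3.1) give
$$\frac{\mathcal L^uf}{f}=(1-\varepsilon_t)\frac{\mathcal L^u\Psi_*}{\Psi_*}-\frac{\varepsilon_t(1-\varepsilon_t)}2|\sigma^{\mathsf T}\nabla\psi|^2\ \ge\ (1-\varepsilon_t)(\lambda_*-c)-\frac{\varepsilon_t}2|\sigma^{\mathsf T}\nabla\psi|^2 .$$
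Adding $c-\lambda_*$ and using (4.2), we obtain
$$\mathcal Gf-\lambda_*f\ge\theta_1\varepsilon_tVf=\partial_tf.$$
Since $V$ is bounded below, $f/\Psi_*$ is bounded. Hence Lemma 4.1 applies with $g=\overline\Phi$. □

We also need the Harnack inequality of Krylov and Safonov [12]; see also [13, Chapter VII].

**Theorem 4.1.** *Let $z\ge0$ be a $C^{1,2}$ solution of*
$$\partial_tz=\tfrac12\operatorname{Tr}(a\nabla^2z)+\langle\beta,\nabla z\rangle\tag{4.6}$$
*in $(t-1,t+2)\times\mathcal B_{2R}$, where $\beta$ is bounded and measurable. Then*
$$\sup_{\mathcal B_R}z(t,\cdot)\le C_H\inf_{\mathcal B_R}z(t+1,\cdot).$$
*The constant $C_H$ depends only on $d$, $R$, a bound for $|\beta|$, and the ellipticity constants of $a$ on $\mathcal B_{2R}$.*

We can now prove the main result.

**Theorem 4.2.** *Grant Assumptions 2.1, 3.1 and 4.1. Let $\inf_{\mathbb R^d}\Phi_0>0$ and $\|\Phi_0\|_{\Psi_*}<\infty$, and let $\overline\Phi\in\mathcal C$ solve (4.1). Then $\overline\Phi(t,\cdot)\to c_0\Psi_*$ uniformly on compact sets as $t\to\infty$, where the constant $c_0$ satisfies*
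$$\mathrm e^{-\frac{\lambda_*+\theta_2}{\theta_1}}\,\inf_{\mathbb R^d}\Phi_0\ \le\ c_0\ \le\ \|\Phi_0\|_{\Psi_*}.\tag{4.7}$$

*Proof.* **Step 1: the constant.** Call $m>0$ a *level* if (4.4) holds for some $s\ge0$ and $\varepsilon\in[0,1]$. Let $c_0$ be the supremum of all levels.

Taking $s=0$ and $\varepsilon=1$ shows that $\mathrm e^{-K}\inf\Phi_0$ is a level. Letting $t\to\infty$ in (4.5) and taking the supremum over levels gives
$$\liminf_{t\to\infty}\,\inf_{\mathcal B_R}h(t,\cdot)\ge c_0\qquad\forall\,R>0.\tag{4.8}$$
Together with (4.3), these two facts prove (4.7).

**Step 2: the infimum over a large ball.** Fix any $R$ such that $V\ge1$ outside $\mathcal B_R$. We claim that
$$\lim_{t\to\infty}\,\inf_{\mathcal B_R}h(t,\cdot)=c_0.\tag{4.9}$$
If not, then by (4.8) there are $m'>c_0$ and arbitrarily large times $t$ at which $h(t,\cdot)\ge m'$ on $\mathcal B_R$. Choose $\eta\in(0,\frac12]$ so small that
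$$c_0\sup_{\mathcal B_R}\mathrm e^{\eta(1-V)}<m'.$$
Then choose a level $m>c_0\mathrm e^{-\eta}$, and let $\varepsilon_t\to0$ be as in (4.5). If $t$ is one of the above times and is large enough, then $\varepsilon_t\le\frac12$ and
$$h(t,\cdot)\ \ge\ m\,\mathrm e^{-\varepsilon_tV}\,\mathrm e^{\eta(1-V)}\ =\ m\mathrm e^{\eta}\,\mathrm e^{-(\varepsilon_t+\eta)V}\quad\text{on }\mathbb R^d.$$
Indeed, outside $\mathcal B_R$ this follows from (4.5), since $1-V\le0$ there. On $\mathcal B_R$, the right-hand side is eventually below $m'$, since $m\le c_0$ and $\varepsilon_tV\to0$ uniformly. Thus $m\mathrm e^\eta$ is a level larger than $c_0$. This contradiction proves (4.9).

**Step 3: the supremum over the ball.** Substituting $\overline\Phi=h\Psi_*$ in (4.1) gives
$$\partial_th=\tfrac12\operatorname{Tr}(a\nabla^2h)+H,\qquad H:=\min_{u\in\mathbb U}\bigl[\langle b(\cdot,u)+a\nabla\psi,\nabla h\rangle+q(\cdot,u)\,h\bigr],$$
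where $q(\cdot,u):=\mathcal L^u\Psi_*/\Psi_*+c(\cdot,u)-\lambda_*$. By (3.1), $\min_uq(\cdot,u)=0$. We bound $H$ from below by dropping $qh\ge0$, and from above by choosing $u$ with $q=0$. This yields
$$|H|\le\max_{u\in\mathbb U}|b(\cdot,u)+a\nabla\psi|\;|\nabla h|.$$
Put $\beta:=H\nabla h/|\nabla h|^2$ where $\nabla h\ne0$, and $\beta:=0$ elsewhere. Then $h$ solves (4.6), and $\beta$ is bounded on $(0,\infty)\times\mathcal B_{2R}$.

Let $\delta>0$. The function $z:=h-c_0+\delta$ also solves (4.6). By (4.8), it is nonnegative on $\mathcal B_{2R}$ at all large times. Theorem 4.1 and (4.9) give
$$\limsup_{t\to\infty}\,\sup_{\mathcal B_R}z(t,\cdot)\le C_H\lim_{t\to\infty}\,\inf_{\mathcal B_R}z(t+1,\cdot)=C_H\,\delta,$$
with $C_H$ independent of $\delta$. Letting $\delta\downarrow0$ and recalling (4.8), we find that $h(t,\cdot)\to c_0$ uniformly on $\mathcal B_R$. Since $R$ can be arbitrarily large, the proof is complete. □

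**Remark 4.1.** In [10, Theorem 4.2], the lower bound is written without the factor $\inf\Phi_0$. That form needs the normalization $\inf\Phi_0\ge1$ made in [10, Lemma 4.2], and under this normalization it follows from (4.7). Without it, $\Phi_0=r\Psi_*$ gives $c_0=r$ for any $r>0$.

**Remark 4.2.** The proof also applies if $\overline\Phi$ is only a strong solution, locally in $W^{1,2}_{d+1}$. One takes measurable minimizers and uses the maximum principle and Harnack inequality for that class [13, Chapter VII]. Also, whenever the orbit is locally precompact in $C^2$, as it is in [3], the convergence automatically holds locally in $C^2$.

The last result of this section is not used in any convergence proof. It explains why Assumption 2.1(ii) is weaker than the growth conditions stated in [10], which require $\theta<1$ below.

**Proposition 4.1.** *Under Assumptions 2.1, 3.1 and 4.1, there are no constants $\theta\in[0,1)$ and $\kappa_0$ such that $|b|\le\kappa_0(1+|x|^\theta)$ and $c\le\kappa_0(1+|x|^{2\theta})$ on $\mathbb R^d\times\mathbb U$.*

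*Proof.* Suppose that such constants exist. Since $V$ is bounded below and $\sigma$ is bounded, (4.2) gives $|a\nabla\psi|\le C(1+|x|^\theta)$ and $V\le C(1+|x|^2)$. Let $v$ attain the minimum in $\mathcal G\Psi_*$, and set $\widetilde{\mathcal L}:=\mathcal L_v+\langle a\nabla\psi,\nabla\rangle$. By (3.1) and (4.2),
$$\widetilde{\mathcal L}V=\lambda_*-c_v+\tfrac12|\sigma^{\mathsf T}\nabla\psi|^2\le-\theta_1V.$$

The function $\mu(r):=\inf_{|x|\ge r}V(x)$ is nondecreasing, and positive for large $r$. Take such an $r\ge1$, a point $y$ with $|y|=2r$, and $\zeta$ as in (3.2). On $\mathcal B_r(y)$ we have $\widetilde{\mathcal L}V\le-\theta_1\mu(r)$ and $|\widetilde{\mathcal L}\zeta|\le C_1r^{\theta-1}$, with $C_1$ independent of $y$. As in Lemma 3.1, the maximum principle gives
$$V(y)\ge\theta_1C_1^{-1}r^{1-\theta}\mu(r).$$
The right-hand side is nondecreasing in $r$, so it is also a lower bound for $\mu(2r)$. Hence $\mu(2r)\ge8\mu(r)>0$ for all large $r$. This contradicts $\mu(r)\le C(1+r^2)$. □

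## 5. The multiplicative RVI algorithm

The RVI algorithm avoids the unknown $\lambda_*$ by using the current value at the origin:
$$\partial_t\Phi=\mathcal G\Phi-\Phi(t,0)\,\Phi\quad\text{in }(0,\infty)\times\mathbb R^d,\qquad\Phi(0,\cdot)=\Phi_0.\tag{5.1}$$
We recover [10, Theorem 5.1] through the change of variables of [3, Section 3.3].

**Theorem 5.1.** *Grant Assumptions 2.1, 3.1 and 4.1. Let $\inf_{\mathbb R^d}\Phi_0>0$ and $\|\Phi_0\|_{\Psi_*}<\infty$, and let $\Phi\in\mathcal C$ solve (5.1). Then $\Phi(t,\cdot)\to\lambda_*\Psi_*$ uniformly on compact sets as $t\to\infty$.*

*Proof.* Let $\xi(t):=\exp\int_0^t(\Phi(s,0)-\lambda_*)\,\mathrm ds$. Since $\mathcal G$ is positively homogeneous, $\overline\Phi:=\xi\Phi\in\mathcal C$ solves (4.1). By Theorem 4.2, $\overline\Phi(t,\cdot)\to c_0\Psi_*$ with $c_0>0$. Moreover,
$$\xi'(t)=\overline\Phi(t,0)-\lambda_*\xi(t).$$
Here $\overline\Phi(t,0)\to c_0$ and $\lambda_*\ge1$, so $\xi(t)\to c_0/\lambda_*$. Therefore $\Phi=\overline\Phi/\xi\to\lambda_*\Psi_*$ uniformly on compact sets. □

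## 6. Conclusion and Future Directions

Under Assumptions 2.1, 3.1 and 4.1, and for initial conditions between a positive constant and a multiple of $\Psi_*$, one family of subsolutions determines the limit of the VI algorithm. Comparison alone shows that the infimum of $\overline\Phi/\Psi_*$ over every large ball converges to the same constant. The Harnack inequality serves only to pass from the infimum to the supremum.

The argument gives no rate of convergence. It is natural to ask whether a quantitative version of Step 2 yields an exponential rate under Assumption 4.1, comparable to the one obtained under uniform stability in [1].
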